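# Decentralizing a demand side management contract with random activation times: the sharp constant 16/7

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the mean-field model of demand side management of Alasseur, Campi, Dumitrescu and Zeng, a penalty applies for a fixed time after each jump of a Poisson process. Its unit price is a convex nondecreasing function $f$ of the aggregate divergence from a target. The planner's optimum is to be decentralized by replacing $f(x)$ with $f(x)+xf'(x)$. We determine how far this works when $f$ is not affine, assuming that the rest of the social cost is convex and nonnegative. Every equilibrium of the corrected game costs at most $16/7$ times the optimum, and an example within the original model shows that this constant is sharp. Random activation matters: without noise, and for separable nonnegative costs, the sharp constant is $1+2/\sqrt3$. For quadratic effort costs, we prove that strong equilibria exist and that the infimum of their costs is the planner's value, even when the planner has no optimal control. Finally, if the consumers' costs may depend on the common noise, no price mechanism with this last property can guarantee a factor below $16/7$ for all contracts.

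**Keywords:** demand side management, mean-field games of controls, mean-field control, common noise, marginal cost pricing, price of anarchy.

## 1 Introduction

An aggregator who sells an interruptible load contract promises that its customers will jointly follow a target whenever the system operator calls. It does not know what an effort costs them, and it cannot command each of them. It would therefore like to announce a pricing rule, independent of their costs, under which their own choices are collectively optimal.

**The decentralization problem.** Alasseur, Campi, Dumitrescu and Zeng [1] model this situation as a mean-field game (MFG) with common noise. While the contract is active, each consumer pays her own divergence from the target times $f(x)$. Here $x$ is the aggregate divergence, and $f$ is convex and nondecreasing with $f(0)=0$. Section 3.2 of [1] states that the solutions of the planner's mean-field control (MFC) problem are exactly the equilibria of the game in which $f$ is replaced by $f+xf'$, and the spot price is corrected in the same way. We refer throughout to the arXiv version of January 2021.

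The step from equilibria to optima uses the convexity of the planner's criterion. This holds in the linear-quadratic setting of [1], whose explicit and numerical results are not in question here. It does not follow from the convexity of $f$, because the divergence takes both signs and $xf(x)$ need not be convex for $x<0$. A linear price with a floor is already an example. We ask what remains of the equivalence, and whether another mechanism can do better.

**Literature review.** The model of [1] extends the storage game of [2], and is extended to Cox activation times in [3]. The inefficiency of MFG equilibria is studied in [4, 6]. Incentives that turn an MFC optimum into an equilibrium are constructed in [5], where a convexity assumption makes the planner's first-order condition sufficient.

It is classical that marginal cost pricing can have inefficient equilibria in non-convex economies [9]. Sandholm [16] selects the efficient ones by stochastic evolution. We measure the loss by the variational inequality method of congestion games [7, 15], which gives the factor $4/3$ for untaxed games with concave costs [7].

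The existence results known to us for strong equilibria, with common noise and interaction through the controls, rely on monotonicity or smallness. See [10] for the monotone theory and [11] for the underlying instantaneous fixed point. Djete [8] avoids such conditions by working with measure-valued and approximate solutions.

**Main contributions.** We assume that the social cost other than the penalty is convex and nonnegative.

1. Every equilibrium of the corrected game costs at most $16/7\approx2.286$ times the optimum (Theorem 3.1). The constant is sharp under the hypotheses of [1] (Theorem 3.2), so the equivalence fails in that generality.
2. The example has separable costs, and its only noise is the activation process. Without noise, the sharp constant for separable nonnegative costs is $1+2/\sqrt3\approx2.155$ (Theorem 3.3).
3. If the effort cost is quadratic, strong equilibria exist for every continuous tariff satisfying a growth and sign condition. No monotonicity or smallness is needed. For the corrected game, the infimum of the equilibrium costs is the planner's value (Theorem 4.1).
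4. When costs may depend on the common noise, every price mechanism whose best equilibria approach the planner's value loses $16/7$ in the worst case (Theorem 5.1). The mechanism may use entire consumption paths.

Thus the rule of [1] is worst-case optimal among mechanisms that preserve the planner's value, and none of these gives a full equivalence for all contracts.

**Organization of the paper.** Section 2 sets up the model. Section 3 treats the worst equilibrium and Section 4 the best one. Section 5 proves the lower bound for general mechanisms.

## 2 The Model

### 2.1 The representative consumer and the central planner

As in [1], the filtration $\mathbb F^0$ is generated by a Brownian motion $W^0$ and an independent Poisson process $N^0$ of intensity $\lambda^0$. The filtration $\mathbb F$ also contains the consumer's initial state and individual noises, which are independent of $\mathbb F^0$. We set $J^\theta_t=1$ if $N^0$ jumps in $[t-\theta,t]$, and $J_t^\theta=0$ otherwise.

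Let $\mathcal A$ be the Hilbert space of square-integrable $\mathbb F$-progressive processes, with $\langle\alpha,\beta\rangle=\mathbb E\int_0^T\alpha_t\beta_t\,dt$. Let $\mathcal A^0$ be the subspace of $\mathbb F^0$-progressive processes. The projection on $\mathcal A^0$ is $\widehat\alpha_t=\mathbb E[\alpha_t\mid\mathcal F^0_t]$. Identities between processes hold $dt\otimes d\mathbb P$-a.e. We therefore omit the integrability condition at stopping times imposed in [1], which the bounded controls of Theorem 3.2 satisfy anyway.

A consumer has natural demand $Q\in\mathcal A$ and chooses a deviation $\alpha\in\mathcal A$. Her accumulated deviation is $S_t=s_0+\int_0^t\alpha_r\,dr$, with $s_0\in L^2$. A proportion $\pi<1$ of consumers are passive, with demand $Q^{st}\in\mathcal A^0$. Write $\tilde Q_t=Q_t-\mathbb E[Q_t]$ and let $\bar\alpha$ be the target. The aggregate divergence and the total demand are
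$$X^\alpha_t=\widehat{\tilde Q}_t+\widehat\alpha_t-\bar\alpha,\qquad D_t(\widehat\alpha_t)=\pi Q_t^{st}+(1-\pi)(\widehat Q_t+\widehat\alpha_t).$$
Taking $X$ and $D$ as given, the consumer minimizes
$$\mathbb E\Big[\int_0^T\Big(g(\alpha_t,S_t,Q_t)+l(Q_t+\alpha_t)+(Q_t+\alpha_t)p(D_t)+J^\theta_t(\tilde Q_t+\alpha_t-\bar\alpha)f(X_t)\Big)dt+h(S_T)\Big].$$
In [1], the functions $g,l,h$ are strictly convex, differentiable and of at most quadratic growth.

Put $F(x)=xf(x)$. After division by $1-\pi$, the planner's criterion and value in [1] are
$$J^C(\alpha)=G(\alpha)+\mathbb E\int_0^TJ_t^\theta F(X_t^\alpha)\,dt,\qquad V^C=\inf_{\mathcal A}J^C,$$
where
$$G(\alpha)=\mathbb E\Big[\int_0^T\big(g_t(\alpha_t,S_t)+\mathcal E_t(\widehat\alpha_t)\big)dt+h(S_T)\Big],\tag{2.1}$$
$$g_t(\alpha,s)=g(\alpha,s,Q_t)+l(Q_t+\alpha),\qquad \mathcal E_t(\xi)=\frac{D_t(\xi)\,p(D_t(\xi))+\pi\, l(Q^{st}_t)}{1-\pi}.$$
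We allow general random coefficients in (2.1), and call the pair $(g,h)$ a *population*.

**Assumption 2.1.**

1. $f$ is convex, nondecreasing and $C^1$ with bounded derivative, and $f(0)=0$.
2. $g_t$, $\mathcal E_t$ and $h$ are convex and $C^1$. They are respectively $\mathbb F$-progressive, $\mathbb F^0$-progressive and $\mathcal F_T$-measurable, and are integrable at the origin. Their gradients are bounded by a square-integrable term plus a constant times the norm of the argument.
3. $G\ge0$ on $\mathcal A$.

This assumption is in force throughout. The function $\mathcal E_t$ is convex when $p$ is affine and nondecreasing. Item 3 gives a meaning to ratios of costs.

The functional $G$ is convex, continuous and Gateaux differentiable, with
$$\nabla G(\alpha)_t=\partial_\alpha g_t(\alpha_t,S_t)+\mathcal E_t'(\widehat\alpha_t)+Y^\alpha_t,\qquad Y_t^\alpha=\mathbb E\Big[h'(S_T)+\int_t^T\partial_sg_r(\alpha_r,S_r)\,dr\,\Big|\,\mathcal F_t\Big].$$
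In the *corrected game*, the spot price is $p(D)+Dp'(D)=\mathcal E_t'$, and the divergence price is $f+xf'=F'$. The consumer's problem is convex. Hence $\alpha$ is an equilibrium of this game if and only if it satisfies the coupling condition
$$\nabla G(\alpha)+J^\theta F'(X^\alpha)=0.\tag{2.2}$$
These equilibria are *strong*: their aggregate is adapted to the given common noise.

### 2.2 Properties of the divergence rule

We have $F\ge0$. The derivative $F'$ is nonpositive on $(-\infty,0]$, vanishes at $0$, and is nondecreasing on $[0,\infty)$. Therefore
$$F(x)+F'(x)(y-x)\le F(y)\qquad(x\ge0,\ y\in\mathbb R).\tag{2.3}$$
For negative divergences we use the variable $u=-x$, and set
$$\varphi(u)=-f(-u),\qquad B(u)=u\varphi(u)=F(-u),\qquad \nu(u)=B'(u).$$
The function $\varphi$ is concave and nondecreasing, with $\varphi(0)=0$. Consequently, for $u>0$ and $z\ge0$,
$$\varphi(u)\le\nu(u)\le2\varphi(u),\qquad B(zu)\ge\min(z,z^2)B(u).\tag{2.4}$$

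All our examples use a linear price with a smoothed floor. For $0<\eta<1/20$, choose a concave $C^2$ function $\varphi$ equal to $u$ on $(-\infty,1]$ and to a constant $L\in[1,1+\eta]$ on $[1+\eta,\infty)$. Call the corresponding rule $f_\eta$. Then $\nu$ is Lipschitz, and
$$\nu(u)=2u\ \ (u\le1),\qquad\nu(u)=L\ \ (u\ge1+\eta),\qquad 0\le\nu(u)\le3\ \text{ and }\ B(u)\le Lu\ \ (u\ge0).$$

## 3 The worst equilibrium of the corrected game

### 3.1 An upper bound

**Theorem 3.1.** Under Assumption 2.1, every equilibrium $\alpha$ of the corrected game satisfies $J^C(\alpha)\le\frac{16}7V^C$.

*Proof.* We first show that
$$F(x)+\tfrac87F'(x)(y-x)\le\tfrac{16}7F(y)\qquad(x,y\in\mathbb R).\tag{3.1}$$
For $x\ge0$, this follows from (2.3) and $F\geq 0$. For $x=-u<0$, write $y=-zu$. The left side is $B(u)+\frac87u\nu(u)(z-1)$, and $B(u)\le u\nu(u)\le2B(u)$.

If $z\ge1$, the left side is at most $\frac{16}7zB(u)$. If $z<1$, it is at most $\frac{8z-1}7B(u)$. This is nonpositive for $z<0$, and is always at most $\frac{16}7z^2B(u)$, because $(4z-1)^2\ge0$. So (2.4) gives (3.1).

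Let $\beta\in\mathcal A$. By convexity and (2.2),
$$G(\alpha)\le G(\beta)+\langle J^\theta F'(X^\alpha),X^\beta-X^\alpha\rangle.$$
Using $G(\alpha)\le\frac87G(\alpha)$ and (3.1), we obtain
$$J^C(\alpha)\le\tfrac87G(\beta)+\tfrac{16}7\,\mathbb E\int_0^TJ^\theta_tF(X_t^\beta)\,dt\le\tfrac{16}7J^C(\beta).\qquad\square$$

### 3.2 An example with random jump times

In the example below, consumers can shed load early or postpone the shedding to a short final period. The price of shedding during an early activation is about $1$. The final price is about $2$ or $0$, with almost equal probabilities, and no consumer gains by postponing. The planner does gain, since a large collective postponement pushes the final price to its floor.

**Theorem 3.2.** For every $\rho<16/7$, there are data for which the corrected game has a bounded equilibrium $\alpha^\star$ with $J^C(\alpha^\star)>\rho V^C$. These data satisfy Assumption 2.1 and the hypotheses of [1] on $g,l,h$. They have $f=f_\eta$, $p=0$ and a deterministic demand $Q$.

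*Proof.* **Step 1: the data.** Take $\theta=1$, $T\ge5$, $\pi=\bar\alpha=s_0=0$ and $Q_t=t$. Then $\mathcal E=0$ and $X^\alpha=\widehat\alpha$. Define $\lambda^0$ by
$$1-e^{-\lambda^0(1-\eta)}=\tfrac12+3\eta.$$
For $t\ge1$ we have $\mathbb P(J_t^\theta=1)=\bar q:=1-e^{-\lambda^0}$, and $\bar q\to1/2$ as $\eta\to0$.

Choose $C_b^2$ functions $0\le m_-\le m\le m_+$ on $\mathbb R$, with $1-\eta\le m\le1+2\eta$, such that
$$\begin{aligned}
m&=1+2\eta\ \text{ on }[0,T-2],& m&=1-\eta\ \text{ on }[T-1,T],\\
m_-&=0\ \text{ on }[0,T-3],& m_-&=m\ \text{ on }[T-2,T],\\
m_+&=m\ \text{ on }[0,T-\eta],& m_+&\ge1+2T/\eta\ \text{ on }[T-\eta/2,T].
\end{aligned}$$
Let $H(z)=\int_0^z\min(v^+,1)\,dv$ and $U=2+\int_0^Tm(t)\,dt$. Fix $r>0$ with $r\le\min(\eta,1/T)$ and $6/r\ge\operatorname{Lip}(\nu)$. Set
$$g^0(t,u)=6r\,H\Big(\frac{u-m_+(t)}r\Big)+6r\,H\Big(\frac{m_-(t)-u}r\Big).$$
The costs are
$$g(\alpha,s,q)=g^0(q,-\alpha)+\varepsilon\big(\alpha^2+\sqrt{1+s^2}\big)+\Lambda\big(q^2-T^2/3\big),$$
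$$l(z)=\varepsilon\sqrt{1+z^2},\qquad h(s)=(2-4\eta)H(U+s)+\varepsilon\sqrt{1+s^2},$$
where $\varepsilon>0$ satisfies $\varepsilon(T+4+2\sup m_+)\le\eta$.

The term in $\Lambda$ integrates to zero along $Q_t=t$, so it does not affect $G$. Its only purpose is joint convexity. Indeed, $6rH(z/r)=\sup_{0\le\sigma\le6}(\sigma z-r\sigma^2/12)$. Hence $g$ is strictly convex on $\mathbb R^3$ once $\Lambda>3(\|m_+''\|_\infty+\|m_-''\|_\infty)$. The other hypotheses are immediate, and
$$G(\alpha)\ge\varepsilon\|\alpha\|^2.\tag{3.2}$$

**Step 2: an auxiliary convex problem.** Let $\nu_t(u)$ be the value of $\nu$ at the point of $[m(t)-r,m(t)+r]$ nearest to $u$. The map
$$u\mapsto\partial_ug^0(t,u)+J_t^\theta\nu_t(u)$$
is nondecreasing for every $t$. On $[0,T-2]$ we have $\nu_t\equiv L$. On $[T-1,T]$, the function $\nu_t$ is nondecreasing. On $[T-2,T-1]$ we have $m_\pm=m$, so $\partial_ug^0$ has slope $6/r$ on the interval where $\nu_t$ varies.

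It follows that
$$\alpha\mapsto G(\alpha)+\mathbb E\int_0^TJ_t^\theta\int_0^{-\alpha_t}\nu_t(v)\,dv\,dt$$
is continuous and strongly convex on $\mathcal A^0$. Let $\alpha^\star=-u$ be its minimizer. The first-order condition is
$$\partial_ug^0(t,u_t)+J_t^\theta\nu_t(u_t)+2\varepsilon u_t+e_t=y_t,\tag{3.3}$$
where $|e_t|\le\varepsilon(T+2)$ collects the square-root terms, and
$$y_t=(2-4\eta)\,\mathbb E\Big[H'\Big(U-\int_0^Tu_s\,ds\Big)\,\Big|\,\mathcal F^0_t\Big]\in[0,2-4\eta].$$
By independence, the conditional expectations in (3.3) are unchanged if $\mathcal F^0_t$ is replaced by $\mathcal F_t$.

**Step 3: $\alpha^\star$ is an equilibrium.** It suffices to show that $|u_t-m(t)|\le r$ whenever $J_t^\theta=1$, for then (3.3) is (2.2).

If $u_t>m_+(t)+r$, the left side of (3.3) is at least $6-\eta$. If $u_t<m_-(t)-r$, it is at most $-3+\eta$. Both are impossible. Thus
$$m_--r\le u\le m_++r,\qquad|2\varepsilon u+e|\le\eta.$$
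This settles the interval $[T-2,T-\eta]$.

Let $t>T-\eta$ and $J^\theta_t=1$. If $u_t>m(t)$, the left side of (3.3) is at least $2(1-\eta)-\eta>y_t$. Hence $m(t)-r\le u_t\le m(t)$.

Let $\Omega_1$ be the event that $N^0$ jumps in $(T-1,T-\eta]$. On $\Omega_1$, the contract is active throughout $[T-\eta,T]$, so $u\le m+r$ on all of $[0,T]$. On this event we therefore have $U-\int_0^Tu_s\,ds\ge2-rT\ge1$. For $t\le T-2$, the event $\Omega_1$ is independent of $\mathcal F_t^0$, and so
$$y_t\ge(2-4\eta)(\tfrac12+3\eta)>1+2\eta.$$
If $u_t<m(t)$ at such a time, the left side of (3.3) is at most $L+\eta\le1+2\eta$. Hence $m(t)\le u_t\le m(t)+r$ on $[0,T-2]$. This proves that $\alpha^\star$ is an equilibrium.

**Step 4: the costs.** Let $\mathcal T=\int_0^{T-3}J_t^\theta\,dt$. Since $u\ge1$ on $[0,T-3]$, we have $J^C(\alpha^\star)\ge\mathbb E[\mathcal T]$.

Consider the competitor $\alpha^\circ=-u^\circ$, where
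$$u^\circ_t=\begin{cases}1/4&\text{if }t\le T-3\text{ and }J_t^\theta=1,\\[2pt] m(t)+\frac2\eta\big(2+(\frac34+2\eta)\mathcal T\big)&\text{if }t\ge T-\eta/2,\\[2pt] m(t)&\text{otherwise.}\end{cases}$$
Then $m_-\le u^\circ\le m_+$ and $\int_0^Tu^\circ_t\,dt=U$. Only the terms in $\varepsilon$ contribute to $G(\alpha^\circ)$, so $G(\alpha^\circ)\le1$ if $\varepsilon$ is chosen small enough.

For $t\ge T-\eta/2$, the variable $J^\theta_t$ is independent of $\mathcal T$. Using $B(1/4)=1/16$ and $B(u)\le Lu$, we get
$$V^C\le J^C(\alpha^\circ)\le\Big(\tfrac1{16}+L\bar q\big(\tfrac34+2\eta\big)\Big)\mathbb E[\mathcal T]+7.$$
The coefficient of $\mathbb E[\mathcal T]$ does not depend on $T$, and tends to $\frac1{16}+\frac38=\frac7{16}$ as $\eta\to0$. Also $\mathbb E[\mathcal T]\ge\bar q(T-4)$. Taking $\eta$ small and then $T$ large gives $J^C(\alpha^\star)>\rho J^C(\alpha^\circ)$. $\square$

### 3.3 Deterministic activation

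Apart from the term in $\Lambda$, which does not affect $G$, the running cost above is a nonnegative function of $(t,\alpha)$ plus a nonnegative function of $s$. We now show that such costs cannot produce $16/7$ without noise. Put
$$\rho_0=1+\frac2{\sqrt3},\qquad\gamma=\rho_0-2.$$
We will use $\gamma<\rho_0^{-2}$ and
$$z(1-\rho_0z)\le\gamma(1-z)\qquad(z\in\mathbb R).\tag{3.4}$$
The latter holds because the discriminant $(\rho_0-1)^2-4\rho_0\gamma$ vanishes. The idea is to replace the multiplier $8/7$ in (3.1) by a nonlinear function of the price.

**Lemma 3.1.** There is a function $\chi:\mathbb R\to\mathbb R$, with $\chi(0)=0$ and all difference quotients in $[1,\rho_0]$, such that
$$F(x)+\chi(F'(x))(y-x)\le\rho_0F(y)\qquad(x,y\in\mathbb R).$$

*Proof.* If $\varphi$ vanishes on $(0,\infty)$, then $F$ is convex and the identity map works. Otherwise $\varphi>0$ on $(0,\infty)$. For $u>0$, define
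$$\kappa_-(u)=\sup_{0\le v<u}\frac{B(u)-\rho_0B(v)}{u-v}-\nu(u),\qquad\kappa_+(u)=\inf_{v>u}\frac{\rho_0B(v)-B(u)}{v-u}-\nu(u).$$
By (2.4) and (3.4),
$$\kappa_-(u)\le\sup_{0\le v<u}\frac{v\big(\varphi(u)-\rho_0\varphi(v)\big)}{u-v}\le\gamma\varphi(u)\le\kappa_+(u).\tag{3.5}$$
We claim that, for all $u_1,u_2>0$,
$$\kappa_-(u_2)\le\kappa_+(u_1)+(\rho_0-1)\big(\nu(u_2)-\nu(u_1)\big)^+.\tag{3.6}$$
For $u_1\ge u_2$, this follows from (3.5). For $u_1<u_2$, rescale so that $u_2=\varphi(u_2)=1$, and put $b=\varphi(u_1)\in[u_1,1]$.

Suppose that $b\le1/\rho_0$. The right side of (3.6) is at least $\gamma b+(\rho_0-1)(1-2b)$. This expression decreases in $b$ and equals $\gamma$ at $b=1/\rho_0$. Since $\kappa_-(1)\le\gamma$, (3.6) holds.

Suppose that $b>1/\rho_0$. Then $1-\rho_0\varphi(v)<0$ for $v\ge u_1$. For $0\le v<u_1$, put $z=bv/u_1$, so that $v\le z\le\varphi(v)$. By (3.4),
$$v\big(1-\rho_0\varphi(v)\big)\le\frac{u_1}b\,z(1-\rho_0z)\le\frac{\gamma u_1}b(1-v).$$
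Thus $\kappa_-(1)\le\gamma u_1/b$. On the other hand, for $v>u_1$,
$$\rho_0B(v)-B(u_1)-\nu(u_1)(v-u_1)\ge\rho_0v\varphi(v)-2bv+u_1b\ge\gamma v\varphi(v)+u_1b.$$
If $v\ge1$, this is at least $\gamma v$. If $v<1$, it is at least $u_1b\ge\gamma u_1/b$, since $b^2>\gamma$. In both cases it is at least $(\gamma u_1/b)(v-u_1)$. Hence $\kappa_+(u_1)\ge\gamma u_1/b$, and (3.6) is proved.

For $P\ge0$, set
$$\kappa(P)=\min\Big\{(\rho_0-1)P,\ \inf_{u>0}\big[\kappa_+(u)+(\rho_0-1)(P-\nu(u))^+\big]\Big\}.$$
This function is nondecreasing and $(\rho_0-1)$-Lipschitz, with $\kappa(0)=0$. By (3.5) and (3.6), $\kappa_-(u)\le\kappa(\nu(u))\le\kappa_+(u)$. This means that
$$B(u)+\big(\nu(u)+\kappa(\nu(u))\big)(v-u)\le\rho_0B(v)$$
for $v\ge0$. For $v<0$, the left side is nonpositive, so the inequality still holds.

Take $\chi(P)=P-\kappa(-P)$ for $P<0$, and $\chi(P)=P$ for $P\ge0$. The last inequality covers $x<0$, and (2.3) covers $x\ge0$. $\square$

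**Theorem 3.3.** Suppose that there is no noise: the data and the controls are deterministic, and $J^\theta$ is replaced by a measurable $\{0,1\}$-valued schedule. Suppose also that
$$G(\alpha)=\int_0^T\big(g^1_t(\alpha_t)+c_t(S_t)\big)dt+h(S_T),\qquad g^1,c,h\ge0.$$
Then every equilibrium of the corrected game satisfies $J^C(\alpha)\le(1+2/\sqrt3)V^C$. The constant is sharp in this class.

*Proof.* Let $P=J^\theta F'(X^\alpha)$ and $Z=-Y^\alpha$. Then
$$Z_t-P_t=(g_t^1)'(\alpha_t),\qquad\dot Z_t=c_t'(S_t),\qquad-Z_T=h'(S_T).$$
Take $\chi$ from Lemma 3.1. The function $\chi(Z)$ is absolutely continuous. The three quantities
$$\chi(Z_t)-\chi(P_t),\qquad\tfrac d{dt}\chi(Z_t),\qquad-\chi(Z_T)$$
equal the three derivatives above, each multiplied by a factor in $[1,\rho_0]$.

A nonnegative convex $C^1$ function $\psi$ satisfies $\psi(x)\le\rho_0\psi(y)-\mu\psi'(x)(y-x)$ for every $\mu\in[1,\rho_0]$. Apply this to $g_t^1$, $c_t$ and $h$. For any control $\beta$, with $\Delta_t=\int_0^t(\beta_r-\alpha_r)\,dr$, we get
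$$G(\alpha)\le\rho_0G(\beta)-\int_0^T\Big(\big(\chi(Z_t)-\chi(P_t)\big)\dot\Delta_t+\Delta_t\tfrac d{dt}\chi(Z_t)\Big)dt+\chi(Z_T)\Delta_T.$$
The terms containing $Z$ cancel by integration by parts. This leaves
$$G(\alpha)\le\rho_0G(\beta)+\int_0^TJ^\theta_t\,\chi\big(F'(X^\alpha_t)\big)(X_t^\beta-X^\alpha_t)\,dt.$$
Lemma 3.1 now gives $J^C(\alpha)\le\rho_0J^C(\beta)$.

For sharpness, take $f=f_\eta$, $T=1+\eta$, $J^\theta\equiv1$, $\bar\alpha=s_0=0$ and $c=0$. Put $v=2-\sqrt3$ and $H_\eta(z)=\eta H(z/\eta)$, with $H$ as in Section 3.2. Define
$$g^1_t(\alpha)=(2-L)H_\eta(-\alpha-v)\,\mathbf 1_{t\le1},\qquad h(s)=2H_\eta(1+3\eta+s).$$
Let $u=-\alpha$ equal $1+\eta$ on $[0,1]$ and $1$ afterwards. Then $S_T=-1-2\eta$, so $Y^\alpha\equiv2$. Condition (2.2) reads $-(2-L)+2-L=0$ on $[0,1]$, and $2-2=0$ afterwards. So $\alpha$ is an equilibrium, and its cost is at least $1+(2-L)(1-v)$.

Now take $u=v$ on $[0,1]$, and a constant afterwards chosen so that $\int_0^Tu_t\,dt=1+3\eta$. This control costs at most $v^2+L(1+3\eta-v)$. As $\eta\to0$, the ratio of the two bounds tends to
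$$\frac{2-v}{1-v+v^2}=1+\frac2{\sqrt3}.\qquad\square$$

**Remark 3.1.** With random activation, $Z$ has a martingale part, and its nonlinear image $\chi(Z)$ acquires an extra drift. The cancellation above then fails. Theorem 3.2 shows that the resulting loss is real.

## 4 The case of quadratic effort and the best equilibrium

An optimal control of the planner satisfies (2.2), so it is an equilibrium. However, the planner may have no optimal control (Remark 4.1). We show that exact equilibria still exist, with costs arbitrarily close to $V^C$.

### 4.1 Main assumptions and two preliminary results

**Assumption 4.1 (quadratic effort).** $g_t(\alpha,s)=\frac a2\alpha^2+b_t\alpha+c_t(s)$, with a constant $a>0$ and $b\in\mathcal A$.

This includes the linear-quadratic costs of [1], for which $a=A+K$ and $b=KQ$. The convex functions $c_t$ and $h$ need not be quadratic.

A *tariff* is a function $\Psi_t(\xi)$, $\mathbb F^0$-progressive and continuous in $\xi$, such that
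$$-M_t-C\xi^-\le\Psi_t(\xi)\le M_t+C\xi^+$$
for some $M\in\mathcal A^0$ and some constant $C$. The corrected rule $\Psi_t(\xi)=J_t^\theta F'(\widehat{\tilde Q}_t+\xi-\bar\alpha)$ is a tariff, because $F'(x)$ has the sign of $x$ and $|F'(x)|\le2\|f'\|_\infty|x|$.

We will make the coupling condition monotone by flattening it, as in Myerson's ironing [13]. The flat pieces are placed at levels so irregular in time that the adjoint process almost never takes them. For a different selection of the roots of a continuous scalar function, see Ricceri [14].

Define
$$w(t)=\sum_{k\ge1}2^{-k}\big(\lfloor16^kt\rfloor\bmod2\big),\qquad\mathcal D_t=w(t)+\mathbb Q.$$

**Lemma 4.1.** For every $\alpha\in\mathcal A$, we have $-\widehat Y^\alpha_t\notin\mathcal D_t$ almost everywhere.

*Proof.* The process $Z=-\widehat Y^\alpha$ is a square-integrable $\mathbb F^0$-martingale plus the time integral of an element of $\mathcal A^0$. By orthogonality of martingale increments,
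$$\mathbb E\int_0^{T-\delta}|Z_{t+\delta}-Z_t|^2dt\le C\delta.$$
Take $\delta=16^{-k}$. The shift by $\delta$ flips the $k$-th digit in the definition of $w$, and leaves the later digits unchanged. Hence $w(t+\delta)-w(t)$ is an odd multiple of $2^{-k}$.

Fix $r\in\mathbb Q$ and let $E=\{(t,\omega):Z_t=w(t)+r\}$. If $(t,\omega)$ and $(t+\delta,\omega)$ both belong to $E$, then $|Z_{t+\delta}-Z_t|\ge2^{-k}$. By Chebyshev's inequality, such points form a set of measure at most $C4^{-k}$. By continuity of translations in $L^2$, this measure tends to that of $E$. So $E$ is null, and we take the union over $r$. $\square$

**Lemma 4.2.** Let $\Gamma_t(\xi)$ be $\mathbb F^0$-progressive and continuous in $\xi$. Suppose that, for constants $C\geq a>0$,
$$\min(a\xi,C\xi)-M_t\le\Gamma_t(\xi)\le\max(a\xi,C\xi)+M_t.\tag{4.1}$$
Put $\Phi_t(\xi)=\int_0^\xi\Gamma_t(\zeta)\,d\zeta$, and let $\delta\in(0,1)$ be rational. Then there is an $\mathbb F^0$-progressive $\widetilde\Gamma_t(\xi)$, continuous and nondecreasing in $\xi$ and satisfying (4.1), with the following property. Whenever $y=\widetilde\Gamma_t(\xi)\notin\mathcal D_t$, we have $\Gamma_t(\xi)=y$ and
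$$\Phi_t(\zeta)-\Phi_t(\xi)-y(\zeta-\xi)\ge-C'\delta\,(1+M_t+|\xi|+|\zeta|)\qquad(\zeta\in\mathbb R).\tag{4.2}$$
The constant $C'$ depends only on $a$ and $C$.

*Proof.* Fix $(t,\omega)$ and drop it from the notation. For $j\in\mathbb Z$, let $y_j=w+j\delta\in\mathcal D$, and let $x_j$ be the smallest minimizer of $\Phi(\xi)-y_j\xi$. Then $\Gamma(x_j)=y_j$. Comparing the minimization problems shows that $x_j$ increases with $j$, and $x_j\to\pm\infty$ as $j\to\pm\infty$. Let $x_j'\le x_{j+1}$ be the first point after $x_j$ at which $\Gamma=y_{j+1}$. Choose a sequence $(z_k)$ in $\Gamma^{-1}(\mathcal D)$ which is dense in that set.

*Selection of roots.* For $y\notin\mathcal D$, take $j$ with $y_j<y<y_{j+1}$, and set $I_0(y)=[x_j,x_j']$. If $z_k$ is interior to $I_{k-1}(y)$, cut this interval at $z_k$. Let $I_k(y)$ be the closed right part if $\Gamma(z_k)<y$, and the closed left part if $\Gamma(z_k)>y$. If $z_k$ is not interior, set $I_k(y)=I_{k-1}(y)$. At each stage, $\Gamma<y$ at the left endpoint and $\Gamma>y$ at the right endpoint.

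The nonempty compact intervals $I(y)=\bigcap_kI_k(y)$ have three properties.

(i) $\Gamma=y$ on $I(y)$. Indeed, the interior of $I(y)$ contains no $z_k$, so $\Gamma$ avoids the dense set $\mathcal D$ there. By continuity, $\Gamma$ is constant on $I(y)$. The endpoint inequalities identify the constant.

(ii) If $y<y'$, then $I(y)$ lies strictly to the left of $I(y')$. By (i), the two intervals are disjoint, so the two constructions differ at some first stage. At that stage, $y$ receives the interval on the left.

(iii) For each $k$, we have $I_k(y')=I_k(y)$ for all $y'\notin\mathcal D$ close enough to $y$. This holds because only finitely many strict comparisons are involved.

*The flattened function.* Set
$$\widetilde\Gamma(\xi)=\sup\{y\in\mathcal D+\sqrt2:\ \min I(y)\le\xi\}.$$
This function is finite and nondecreasing. By (ii), it equals $y$ on $I(y)$ for every $y\notin\mathcal D$. Its range is therefore dense, and it is continuous. With (i), this also gives
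$$\inf_{\zeta\ge\xi}\Gamma(\zeta)\le\widetilde\Gamma(\xi)\le\sup_{\zeta\le\xi}\Gamma(\zeta).$$
The bounds in (4.1) are increasing in $\xi$, so $\widetilde\Gamma$ satisfies them too.

Suppose that $\widetilde\Gamma(\xi)=y\notin\mathcal D$. For $y'<y<y''$ outside $\mathcal D$, the point $\xi$ lies between $I(y')$ and $I(y'')$. By (iii), $\xi\in I_k(y)$ for every $k$. Hence $\xi\in I(y)$ and $\Gamma(\xi)=y$.

Since $\Gamma\le y_j+\delta$ on $[x_j,x'_j]$,
$$\Phi(\xi)-y_j\xi\le\Phi(x_j)-y_jx_j+\delta|\xi-x_j|\le\Phi(\zeta)-y_j\zeta+\delta|\xi-x_j|.$$
Replacing $y_j$ by $y$ adds an error of at most $\delta|\xi-\zeta|$. By (4.1), $a|x_j|\le|y|+1+M$ and $|y|\le C|\xi|+M$. This proves (4.2).

*Measurability.* Enumerate the pairs formed by a rational $r$ and a compact interval with rational endpoints. For the $k$-th pair, take as $z_k$ the smallest solution of $\Gamma=w+r$ in the interval, and skip the step if there is none. Each of $z_k$, $x_j$ and $x_j'$ is then the smallest zero, in a fixed closed set, of a function that is progressive in $(t,\omega)$ and continuous in $\xi$. So they are progressive. The same is true of the endpoints of $I(w+\sqrt2+r)$ for $r\in\mathbb Q$, and hence of $\widetilde\Gamma$. $\square$

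### 4.2 Existence of strong equilibria and equality of values

**Theorem 4.1.** Let Assumptions 2.1 and 4.1 hold, and let $\Psi$ be a tariff. Then the equation
$$\nabla G(\alpha)+\Psi(\widehat\alpha)=0\tag{4.3}$$
has solutions in $\mathcal A$. The infimum of
$$\mathcal J(\alpha)=G(\alpha)+\mathbb E\int_0^T\!\!\int_0^{\widehat\alpha_t}\Psi_t(\xi)\,d\xi\,dt$$
over these solutions equals its infimum over $\mathcal A$. In particular, the corrected game has strong equilibria, and the infimum of their costs is $V^C$.

*Proof.* Put
$$\Gamma_t(\xi)=a\xi+\widehat b_t+\mathcal E_t'(\xi)+\Psi_t(\xi).$$
After enlarging $M\in\mathcal A^0$ and $C$, this function satisfies (4.1). Up to a constant, $\mathcal J(\alpha)=R(\alpha)+\mathbb E\int_0^T\Phi_t(\widehat\alpha_t)\,dt$, where
$$R(\alpha)=\frac a2\|\alpha-\widehat\alpha\|^2+\langle b-\widehat b,\alpha\rangle+\mathbb E\Big[\int_0^Tc_t(S_t)\,dt+h(S_T)\Big].$$
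The functional $R$ is convex, and the projection of $\nabla R(\alpha)$ on $\mathcal A^0$ is $\widehat Y^\alpha$. Equation (4.3) reads $\nabla R(\alpha)+\Gamma(\widehat\alpha)=0$.

Take $\widetilde\Gamma$ from Lemma 4.2. The functional
$$R(\alpha)+\mathbb E\int_0^T\!\!\int_0^{\widehat\alpha_t}\widetilde\Gamma_t(\xi)\,d\xi\,dt$$
is convex and continuous. By (4.1), it is bounded below by $\frac a2\|\alpha\|^2$ minus a multiple of $1+\|\alpha\|$. It therefore has a minimizer $\alpha^\delta$, which satisfies
$$\nabla R(\alpha^\delta)+y=0,\qquad y_t:=\widetilde\Gamma_t(\widehat\alpha^\delta_t).$$
Projecting on $\mathcal A^0$ gives $y=-\widehat Y^{\alpha^\delta}$. By Lemma 4.1, $y_t\notin\mathcal D_t$ almost everywhere. Lemma 4.2 then gives $y=\Gamma(\widehat\alpha^\delta)$, so $\alpha^\delta$ solves (4.3).

Taking the inner product of this equation with $\alpha^\delta$, and using convexity and (4.1), we find
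$$a\|\alpha^\delta\|\le\|\nabla R(0)\|+\|M\|.$$
This bound does not depend on $\delta$. For $\beta\in\mathcal A$, the convexity of $R$ and (4.2) now give
$$\mathcal J(\beta)-\mathcal J(\alpha^\delta)\ge\mathbb E\int_0^T\Big(\Phi_t(\widehat\beta_t)-\Phi_t(\widehat\alpha_t^\delta)-y_t(\widehat\beta_t-\widehat\alpha_t^\delta)\Big)dt\ge-C''\delta(1+\|\beta\|),$$
with $C''$ independent of $\delta$ and $\beta$. Let $\delta\to0$, and then take the infimum over $\beta$. For the corrected rule, $\mathcal J-J^C$ is constant, which gives the last assertion. $\square$

**Remark 4.1.** The value $V^C$ need not be attained. Take $f=f_\eta$, $\bar\alpha=1$, a deterministic $Q$, and $s_0=0$, $\mathcal E=h=0$. Let $\psi(\xi)=\xi^2/8+F(\xi-1)$. Since
$$\tfrac34\psi(\tfrac12)+\tfrac14\psi(-\tfrac32)<1=\psi(0),$$
the convex envelope $\psi^{**}$ satisfies $\psi^{**}(0)<\psi(0)$. Let $\sigma$ be a subgradient of $\psi^{**}$ at $0$, and take
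$$g_t(\alpha,s)=\alpha^2/8-\sigma J^\theta_t\alpha+2\sigma^2+s^2\ge0.$$
By Jensen's inequality,
$$J^C(\alpha)\ge2\sigma^2T+\psi^{**}(0)\,\mathbb E\int_0^TJ_t^\theta\,dt+\|S\|^2.$$
The sum of the first two terms is approached by controls that vanish outside activations and, during them, oscillate rapidly with mean zero between two values. A minimizer would thus have $S=0$, and so $\alpha=0$. But this control has a strictly larger cost.

## 5 A lower bound for all price mechanisms

One might hope to keep the good equilibria of Theorem 4.1 and to remove the bad ones with a more elaborate rule, such as one that learns from past consumption. We show that this is impossible.

**Definition 5.1.** Fix all the data other than the population. A *price mechanism* is any set $\mathcal M\subset\mathcal A\times\mathcal A^0$. A control $\alpha$ is an equilibrium of $\mathcal M$ for a given population if there is a $P$ such that
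$$(\alpha,P)\in\mathcal M,\qquad\nabla G(\alpha)+P=0.$$
The mechanism is *exact* if, for every population satisfying Assumptions 2.1 and 4.1, the infimum of $J^C$ over its equilibria is $V^C$.

The set $\mathcal M$ lists the price processes that may accompany each consumption process. No continuity or causality is required. The restrictions are that consumers take a common unit price as given, and that $\mathcal M$ does not depend on $(g,h)$. The corrected game corresponds to $\mathcal M=\{(\alpha,J^\theta F'(X^\alpha)):\alpha\in\mathcal A\}$, which is exact by Theorem 4.1.

The next proof uses the principle behind Maskin monotonicity [12]: a mechanism cannot separate two populations that make the same choice at the same price.

**Theorem 5.1.** For every $\rho<16/7$, there are contract data, a population with quadratic effort, and a number $\delta>0$, with the following property. Suppose that a price mechanism has an equilibrium within $\delta$ of the optimal cost for this population. Then, for some population satisfying Assumption 2.1, it has an equilibrium with $J^C(\alpha)>\rho V^C$. Both populations have random coefficients.

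Consequently, $16/7$ is the smallest factor that exact mechanisms can guarantee over all contracts, populations and equilibria.

*Proof.* Take the data of Theorem 3.2, and write $G_1$ and $J_1^C$ for its functionals. Its proof gives controls with $J_1^C(\alpha^\star)>\rho J_1^C(\alpha^\circ)$. Put
$$P^\star=J^\theta F'(X^{\alpha^\star})=-\nabla G_1(\alpha^\star).$$
Let $a=\operatorname{Lip}(F')+2$, and consider the population given by
$$G_0(\alpha)=\frac a2\Big\|\alpha-\alpha^\star-\frac{P^\star}a\Big\|^2.$$
Its social cost $J_0^C$ has zero gradient at $\alpha^\star$. By the choice of $a$,
$$J_0^C(\alpha^\star+d)\ge J_0^C(\alpha^\star)+\|d\|^2\qquad(d\in\mathcal A).$$
If $\mathcal M$ has a $\delta$-optimal equilibrium for $G_0$, it therefore contains a pair
$$(\alpha,P)=(\alpha^\star+d,\ P^\star-ad),\qquad\|d\|^2\le\delta.$$

Define
$$G_d(\beta)=G_1(\beta-d)+a\langle d,\beta-d\rangle+\frac{a^2\|d\|^2}{4\varepsilon},$$
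with $\varepsilon$ as in (3.2). This functional has the form (2.1), with the arguments of $g$ and $h$ shifted by $d$ and its time integral. It is nonnegative by (3.2), so it satisfies Assumption 2.1. Moreover,
$$\nabla G_d(\alpha)=-P^\star+ad=-P.$$
Thus $\alpha$ is also an equilibrium of $\mathcal M$ for $G_d$.

As $\|d\|\to0$, the corresponding social cost $J_d^C$ satisfies
$$J_d^C(\alpha^\star+d)\to J_1^C(\alpha^\star),\qquad J_d^C(\alpha^\circ+d)\to J_1^C(\alpha^\circ).$$
For $\delta$ small enough, independently of $\mathcal M$, we obtain $J_d^C(\alpha)>\rho J_d^C(\alpha^\circ+d)$. This proves the first assertion. The second follows from it and from Theorems 3.1 and 4.1. $\square$

**Remark 5.1.** Exactness cannot be dropped from the last assertion. Consider the rule $f^\sharp(x)=f(x)+x^+f'(x)$, which corrects only positive divergences. It is nondecreasing, so it has an equilibrium whenever $G$ is coercive. From (2.3), (2.4) and $(2z-1)^2\ge0$, one obtains
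$$F(x)+\tfrac43f^\sharp(x)(y-x)\le\tfrac43F(y).$$
For $x<0$, this is the concave-cost inequality of [7]. The proof of Theorem 3.1 then bounds the cost of every equilibrium by $\frac43V^C$. An aggregator can therefore have a better worst case than $16/7$, but only by giving up the planner's value for some populations.
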